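# A Primal-Dual Sparse Method for Extreme Classification with Square-Root Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-versus-all Extreme Classification trains an $\ell_1$-$\ell_2$ regularized support vector machine for each class. For a class with $n$ positive samples, the PPDSparse method of Yen et al. reaches dual accuracy $\epsilon$ in $O(n^2/\epsilon)$ iterations. We show that the problem has an effective dimension
$$s=n+\min\{n^2/\lambda^2,\ nR/\lambda\},$$
where $\lambda$ is the $\ell_1$ weight and $R$ bounds the $\ell_1$ norm of a sample. We give a randomized active-set method that reaches duality gap $\epsilon$ in $\tilde O(\sqrt s)$ iterations. Each iteration makes one pass over the data. The accuracy and the numbers of samples and features enter only through logarithms. We also settle the complexity of greedy methods that add one sample per iteration: for $\lambda\le1$ it is $\Theta(s\log(1+n^2/(s\epsilon)))$ iterations, with an active set of size $\Theta(\min\{s,n^2/\epsilon\})$.

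## KEYWORDS

Extreme Classification, Active-Set Methods, Dual Sparsity, Lewis Weights.

## 1 INTRODUCTION

When a data set has very many classes, a typical class has few positive samples. The primal-dual sparse methods of Yen et al. [1, 2] exploit this by alternating a search over the data with an optimization over a small active set. Theorems 3.3 and 4.2 of [1] bound the number of iterations by $O(n^2/\epsilon)$, independently of the numbers $N$ of samples and $D$ of features. The bound is quadratic in $n$, and it guarantees no sparsity as $\epsilon\to0$.

**Dimension-Free Rates.** Greedy coordinate descent has a $1/\epsilon$ rate on general box-constrained problems [3]. This rate is tight for bundle methods on $\ell_2$-regularized SVMs, where smoothing gives $1/\sqrt\epsilon$ [4]. For max-type losses and hard-margin SVMs, $\tilde O(\epsilon^{-2/3})$ passes suffice [5–7]. Over an $\ell_1$ ball, $T$ oracle calls give error $\tilde O(1/T)$ for Lipschitz objectives [8] and $\tilde O(1/T^3)$ for smooth ones [9, 10]. All these counts are polynomial in $1/\epsilon$.

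**High-Accuracy Rates.** Linear convergence of coordinate methods requires a smooth loss [11] or a data-dependent error-bound constant [12]. Methods that need neither pay for the dimension. Cutting-plane methods use $O(D\log(1/\epsilon))$ oracle calls [13, 14]. For linear programs in $D$ variables, Clarkson's algorithm uses $O(D\log N)$ passes [15], and the Lee–Sidford method uses $\tilde O(\sqrt D)$ iterations [16].

We obtain a high-accuracy rate in which $s$ replaces the dimension. If each sample has at most $\bar d$ nonzeros, then $s\le n(1+\sqrt{\bar d}/\lambda)$, which is linear in $n$. Our contributions are the following.

- A sampled active-set method reaches duality gap $\epsilon$ in $\tilde O(\sqrt s)$ iterations (Theorem 4.7). For fixed $\lambda$ and $\bar d$, this replaces $n^2/\epsilon$ by $\sqrt n\,\mathrm{polylog}(ND/\epsilon)$.
- A deterministic greedy method needs $O(s\log(1+n^2/(s\epsilon)))$ iterations and keeps $O(\min\{s,n^2/\epsilon\})$ samples (Theorem 4.4). Both bounds are always $O(n^2/\epsilon)$. It follows that an *exact* dual solution with $O(s)$ nonzeros exists.
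- Both bounds of the greedy method are optimal (Theorem 5.1). At high accuracy the iteration lower bound holds for every batch size, so no method based on the greedy search of [1] can reach the square-root rate.

Several ideas come from earlier work. Our barrier is built on $\ell_1$ Lewis weights [17, 18], which Lee and Sidford [16] brought to path following. Adding and dropping constraints against a volume potential follows [13, 14]. Sampling smoothed losses in a region where their weights are stable follows [5]. Bounding a primal support through $\ell_1$ optimality conditions is standard [19]. The lower bound adapts the nested-cube construction of [20, 21].

## 2 PROBLEM SETUP AND BACKGROUND

Fix one class. The samples $x_i\in\mathbb R^D$, $i\in[N]$, satisfy $\|x_i\|\le1$ and $\|x_i\|_1\le R$, where $R\ge1$. They have labels $y_i=\pm1$, and $n\ge1$ of them are positive. Coordinate $0$ of a model $w\in\mathbb R^{D+1}$ is the bias, and $w_{-0}$ denotes the other coordinates.

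The index $i$ ranges over samples, $j$ over the features $1,\dots,D$, and $k$ over their disjoint union. Put
$$a_i=y_i(1,x_i),\quad \ell_i(w)=1-\langle a_i,w\rangle,\qquad a_j=-e_j,\quad \ell_j(w)=w_j .$$
For $\lambda>0$, the primal objective of [1] is
$$F(w)=\tfrac12\|w\|^2+\lambda\sum_j|w_j|+\sum_i(\ell_i(w))_+ .$$
For $u=(\alpha,z)\in[0,1]^N\times[-\lambda,\lambda]^D$ let
$$g(u)=\tfrac12\Big\|\sum_ku_ka_k\Big\|^2-\sum_i\alpha_i=-\min_w\Big\{\tfrac12\|w\|^2+\sum_ku_k\ell_k(w)\Big\}.\tag{1}$$
The minimum is attained at $w=\sum_ku_ka_k$. The dual objective of [1] is $G(\alpha)=\min_zg(\alpha,z)$, with minimum $G^*$. By (1), the duality gap $F(w)+G(\alpha)$ is nonnegative and bounds the suboptimality of both $w$ and $\alpha$.

We assume $0<\epsilon\le n$ and note that $s\ge\max\{n,n/\lambda\}$. All implied constants are absolute. As in the proof of [1, Theorem 4.2], subproblems on the active set are solved exactly.

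## 3 FORMULATION: SMOOTHING WITH AN EFFECTIVE DIMENSION

### 3.1 A Smoothed Objective

We smooth each kink of $F$ over a width proportional to $\|Pa_k\|$, and we optimize the matrix $P$ together with $w$.

Fix $\mu,\theta>0$, $\nu\ge0$, and sample weights $\omega_i\ge0$ that equal $1$ on the positives. Let $\chi(t)$ be either $t(1-t)$ or the binary entropy in nats. Both are strictly concave, symmetric about $1/2$, and at least $t(1-t)$. Define
$$I_i=[0,\omega_i],\quad c_i(u)=\omega_i\chi(u/\omega_i),\qquad I_j=[-\lambda,\lambda],\quad c_j(u)=4\theta\chi\big(\tfrac12+\tfrac u{2\lambda}\big),$$
with $c_i=0$ if $\omega_i=0$. Let $r(w)=\frac12\|w\|^2-\frac12(|w_0|-4n)_+^2$. This function is convex, and its derivative in $w_0$ is $w_0$ clipped to $[-4n,4n]$. For invertible $P$ of order $D+1$, set
$$\mathcal F(w,P)=\frac{r(w)}\mu+\sum_k\max_{u\in I_k}\Big\{\frac{u\,\ell_k(w)}\mu+c_k(u)\|Pa_k\|\Big\}+\frac\nu2\|P\|_F^2-\ln|\det P|.\tag{2}$$

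Multiplying $P$ on the left by an orthogonal matrix does not change (2). Given $P$, every other invertible matrix may therefore be taken of the form $QP$ with $Q\succ0$, and (2) is convex in $(w,Q)$. A minimizer exists: choosing $u=1/2$ for one positive sample and $u=0$ elsewhere gives a coercive lower bound.

At a point $(w,P)$, let $u=(\alpha,z)$ collect the unique maximizers in (2). Write $\ell_k=\ell_k(w)$, $c_k=c_k(u_k)$, and
$$\sigma_k=\|Pa_k\|,\qquad q_k=Pa_k/\sigma_k,\qquad \tau_k=c_k\sigma_k .$$
Define the *residuals*
$$\zeta=P\Big(\nabla r(w)-\sum_ku_ka_k\Big),\qquad E=\sum_k\tau_kq_kq_k^T+\nu PP^T-I .\tag{3}$$
Differentiating (2) shows that the minimizers are the points with $\zeta=0$ and $E=0$. At a minimizer, $\tau_k\le1$, $\sum_k\tau_k\le D+1$ and $\nu\|P\|^2\le1$. Moreover, for all reals $\beta_k$,
$$\Big\|\sum_k\tau_k\beta_kq_k\Big\|^2\le\sum_k\tau_k\beta_k^2,\qquad \Big\|\sum_k\tau_k\beta_kq_kq_k^T\Big\|_F^2\le\sum_k\tau_k\beta_k^2 .\tag{4}$$
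To see this, pair the sum with a test vector or matrix $Y$, apply Cauchy–Schwarz, and use $\sum_k\tau_k\|Y^Tq_k\|^2\le\|Y\|_F^2$.

A feature that occurs in no sample of positive weight decouples from (3). It has $w_j=0$ and its own diagonal entry of $P$. Thus (2) is a problem on the active samples and their features only.

### 3.2 The Effective Dimension

Call a feature *heavy* if $|z_j|>\lambda/2$ and *light* otherwise. Let $H$ be the set of heavy features. The weights $\tau_k$ may sum to $D+1$, but part (c) below shows that the samples carry little of this total.

**Theorem 3.1.** *At a minimizer of (2):*

(a) $\max_{u\in I_k}(u-u_k)\ell_k\le\mu\tau_k$ *for every $k$.*

(b) $z_jw_j\ge0$ *for every $j$. Each of $\|\alpha\|_1$, $\|z\|$, $\|w_{-0}\|$ is at most $6n$. Also $\|z\|^2\le36s\lambda^2$ and $|H|\le144s$.*

(c) $\sum_i\tau_i\le145s+\frac4{3\theta}\sum_ic_i$.

(d) $w_0\le n$ *and* $|w_0|\le4n+\mu\sum_i\tau_i$. *If $\mu\sum_i\tau_i\le8n$, then $|w_0|\le4n$ and $w=\sum_ku_ka_k$.*

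*Proof.* (a) For $u\in I_k$ we have $u\ell_k\le u\ell_k+\mu\sigma_kc_k(u)\le u_k\ell_k+\mu\tau_k$.

(b) Since $\zeta=0$, we have $\sum_iy_i\alpha_i=\partial_0r(w)\ge-4n$. The positives have total mass at most $n$, so $\|\alpha\|_1\le6n$. Since $c_j(\cdot)$ is even, the maximizer satisfies $z_jw_j\ge0$. The vector $v=\sum_i\alpha_iy_ix_i$ equals $w_{-0}+z$, so $|z_j|,|w_j|\le|v_j|$. Now $\|v\|\le6n$ and $\|v\|_1\le6nR$, which gives $\|z\|^2\le\min\{36n^2,6nR\lambda\}\le36s\lambda^2$. The bound on $|H|$ follows.

(c) A light feature has $c_j\ge3\theta/4$. Since $\tau_j\le1$,
$$\sum_{j\notin H}c_j^2\,Pe_j(Pe_j)^T\preceq\sum_{j\notin H}\tau_jq_jq_j^T\preceq I .$$
Hence $\|Px\|\le\frac4{3\theta}\|x\|$ for every $x$ supported on light features. Let $\Pi$ be the orthogonal projector whose kernel is spanned by $Pe_0$ and the $Pe_j$ with $j\in H$. Then $\|\Pi Pa_i\|\le\frac4{3\theta}$, and
$$\sum_i\tau_i=\sum_i\tau_i\|(I-\Pi)q_i\|^2+\sum_i\tau_i\|\Pi q_i\|^2\le|H|+1+\sum_ic_i\|\Pi Pa_i\| .$$

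(d) The first claim follows from $\partial_0r(w)\le n$. By (a) with $u=0$ and by (b),
$$\langle\nabla r(w),w\rangle=\|\alpha\|_1-\sum_ku_k\ell_k\le6n+\mu\sum_i\tau_i .$$
If $|w_0|>4n$, the left side is at least $4n|w_0|$. This gives both bounds on $|w_0|$. Finally, $\nabla r(w)=w$ when $|w_0|\le4n$. ∎

## 4 ALGORITHMS

Both algorithms treat each class independently. We begin with the greedy method, which the sampled method also uses to compress its output.

### 4.1 A Greedy Method

In Sections 4.1 and 4.2, take $\chi(t)=t(1-t)$, $\nu=\mu$ and $\theta=n/(2s)\le\frac12\min\{1,\lambda\}$. The weights are $1$ on the active set $\mathcal A$ and $0$ elsewhere. Thus $c_i=\alpha_i(1-\alpha_i)$ and $c_j=\theta(1-z_j^2/\lambda^2)$. Put
$$S_\mu=\min\{2s,\ n/\sqrt\mu\},\qquad \delta=8\mu S_\mu/n .$$
For $\mu\le1/2$ we have $S_\mu\ge n$ and $\mu\le\delta\le6$.

**Algorithm 1 (Greedy Active Set).** Start with $\mu=1/2$ and $\mathcal A=\{i:y_i=1\}$. Each iteration does the following.

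1. Minimize (2).
2. If some negative $i\in\mathcal A$ has $\alpha_i(1+\sigma_i)\le1/20$, remove one such $i$ and end the iteration.
3. Obtain $\tilde w$ from $w$ by zeroing the light features. Find $i\notin\mathcal A$ with the largest $\ell_i(\tilde w)$. If $\ell_i(\tilde w)\ge2\delta$, add $i$ and end the iteration.
4. Set $\hat w=\tilde w-2\delta e_0$. If $F(\hat w)+G(\alpha)\le\epsilon$, return $(\hat w,\alpha)$. Otherwise halve $\mu$.

### 4.2 Convergence Analysis of the Greedy Method

**Lemma 4.1.** *After Step 1, $w=\sum_ku_ka_k$, $\sum_i\tau_i+\sum_{j\in H}\tau_j=O(S_\mu)$, and $|\ell_i(\tilde w)-\ell_i(w)|\le\delta$ for all $i$. In Step 4, $F(\hat w)+g(u)=O(\mu S_\mu)$.*

*Proof.* Since $\|P\|\le\mu^{-1/2}$ and $c_i\le\alpha_i$, we have $\sum_i\tau_i\le6n\sqrt{2/\mu}$. So the last part of Theorem 3.1(d) applies. Theorem 3.1(c) gives $\sum_i\tau_i\le161s$ as well. Each feature has $\tau_j\le\min\{1,\theta/\sqrt\mu\}=S_\mu/(2s)$, and $|H|\le144s$. This proves the first two claims.

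For a light feature, $z_j$ is interior to $I_j$, so $w_j=2\mu\theta\sigma_jz_j/\lambda^2$. Also $\sigma_j\le4S_\mu/(3n)$. Therefore
$$\Big|\sum_{j\notin H}w_jx_{ij}\Big|\le\frac{8\mu\theta S_\mu}{3n}\min\Big\{\frac{6n}{\lambda^2},\frac R{2\lambda}\Big\}\le\delta .$$

In Step 4, inactive samples have zero loss at $\hat w$. Active negatives have $\ell_i(\hat w)\le\ell_i$, and positives have $\ell_i(\hat w)\le\ell_i+3\delta$. By (1) and $z_jw_j\ge0$,
$$F(\hat w)+g(u)\le\sum_{i\in\mathcal A}\big((\ell_i)_+-\alpha_i\ell_i\big)+\sum_{j\in H}\big(\lambda|w_j|-z_jw_j\big)+2\delta|w_0|+2\delta^2+3n\delta .$$
The sums are $O(\mu S_\mu)$ by Theorem 3.1(a). The other terms are $O(n\delta)=O(\mu S_\mu)$. ∎

We measure progress in the dual. For $u$ in the full box of (1), with $c_i(\alpha_i)=\alpha_i(1-\alpha_i)$ for every sample, define
$$V_\mu(u)=\min_P\Big\{\sum_kc_k(u_k)\|Pa_k\|+\frac\mu2\|P\|_F^2-\ln|\det P|\Big\}-(D+1)\min_{\sigma>0}\Big\{\theta\sigma+\frac\mu2\sigma^2-\ln\sigma\Big\}$$
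and
$$\Psi_\mu(u)=\frac{g(u)-G^*}\mu-V_\mu(u).$$
The scalar minimizer $\bar\sigma_\mu$ satisfies $\theta\bar\sigma_\mu+\mu\bar\sigma_\mu^2=1$, so $\bar\sigma_\mu\le S_\mu/n$.

By (3) and Lemma 4.1, the triple $(w,P,u)$ of Step 1 is a saddle point of the expression in (2), with $r$ replaced by $\frac12\|w\|^2$. Hence $P$ attains the minimum in $V_\mu(u)$, and $u$ minimizes $\Psi_\mu$ subject to $\alpha$ being supported on $\mathcal A$. Call this minimum value $\Phi$.

**Lemma 4.2.** *An addition in Step 3 decreases $\Phi$ by at least $1/20$. A removal in Step 2 increases $\Phi$ by at most $1/40$.*

*Proof.* Let $i$ be the sample concerned. We move $\alpha_i$ and compensate with the other variables. For $|h|(1+\sigma_i)\le1/10$, put
$$t=h\sigma_i,\qquad \beta_k=-t\langle q_k,q_i\rangle,\qquad \Delta_k=c_k\beta_k+h\,\mathbf 1[k=i].$$
Then $\Delta_i=(1-\tau_i)h$ and $\sum_k\tau_k\beta_k^2\le t^2$. Each $c_k(\cdot)$ is 1-Lipschitz and vanishes at the ends of its interval. So $u'=u+\Delta$ is in the box whenever $\alpha_i+\Delta_i\in[0,1]$, and other inactive samples stay at zero.

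From $E=0$ we get $\sum_k\Delta_ka_k=t\mu P^Tq_i$. Therefore
$$g(u')-g(u)\le-\sum_k\ell_k\Delta_k+\mu t^2/2 .$$
Let $Y=\sum_k(c_k(u_k')-c_k)\sigma_kq_kq_k^T$. Applying (4) to the terms $k\ne i$ gives $\|Y\|_F\le2|t|\le1/5$. Each $c_k(\cdot)$ is quadratic with $|c_k''|c_k\le1/2$, so
$$\operatorname{tr}Y\ge\sum_k\sigma_kc_k'\Delta_k-t^2/4-\sigma_ih^2 .$$
For $Q\succ0$ we have $\|QPa_k\|\ge\sigma_kq_k^TQq_k$ and $\|QP\|_F^2\ge\|P\|_F^2+2\operatorname{tr}((Q-I)PP^T)$. Using $E=0$ again,
$$V_\mu(u')-V_\mu(u)\ge\min_{Q\succ0}\{\operatorname{tr}(Q(I+Y)-I)-\ln\det Q\}=\ln\det(I+Y)\ge\operatorname{tr}Y-\|Y\|_F^2 .$$

Put $\gamma_k=\ell_k/\mu+\sigma_kc_k'$. If $k\ne i$ and $\Delta_k\ne0$, then $u_k$ is an interior maximizer in (2), so $\gamma_k=0$. Combining the estimates,
$$\Psi_\mu(u')\le\Psi_\mu(u)-\gamma_i(1-\tau_i)h+5(1+\sigma_i)^2h^2 .$$

For an addition, $\tau_i=0$ and $\ell_i\ge\delta\ge\mu$, so $\gamma_i\ge1+\sigma_i$. The choice $h=1/(10(1+\sigma_i))$ gains at least $1/20$.

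For a removal, there is nothing to prove if $\alpha_i=0$. Otherwise $\gamma_i=0$ and $\tau_i\le1/20$. The choice $h=-\alpha_i/(1-\tau_i)$ makes $\alpha_i'=0$ at a cost of at most $5/19^2<1/40$. ∎

**Lemma 4.3.** *Initially $\Phi\le4n+2$, and always $\Phi\ge-9S_\mu$. Halving $\mu$ in Step 4 increases $\Phi$ by $O(S_\mu)$.*

*Proof.* At $u=0$ the minimizing matrix is $\operatorname{diag}(\mu^{-1/2},\bar\sigma_\mu I)$, which gives $V_{1/2}(0)\ge-\theta\sqrt2\ge-1$. Also $-G^*\le F(-e_0)=2n+\frac12$. This proves the first claim. Taking $P=\bar\sigma_\mu I$ gives $V_\mu(u)\le\sqrt2\,\bar\sigma_\mu\|\alpha\|_1\le9S_\mu$, which proves the second.

For the third, keep $u$ fixed. The first term of $\Psi$ grows by $(g(u)-G^*)/\mu$, which is $O(S_\mu)$ by Lemma 4.1. Let $P_t$ attain the minimum in $V_t(u)$. Both minima in the definition of $V_t$ are concave in $t$. Integrating their supergradients gives
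$$V_\mu(u)-V_{\mu/2}(u)=\frac12\int_{\mu/2}^\mu\sum_{j=0}^D\big(\|P_te_j\|^2-\bar\sigma_t^2\big)\,dt .$$
Set $c_0=0$, fix $j\ge0$, and write $\sigma=\|P_te_j\|$. Testing the stationarity condition of $P_t$ on the unit vector $P_te_j/\sigma$ gives $c_j\sigma+t\sigma^2\le1$. Hence
$$t(\sigma^2-\bar\sigma_t^2)\le(\theta-c_j)\bar\sigma_t .$$
This is trivial if $\sigma\le\bar\sigma_t$, and otherwise follows from $t\sigma^2\le1-c_j\bar\sigma_t$. Finally, $\sum_{j\ge0}(\theta-c_j)\le37\theta s\le19n$ and $\bar\sigma_t\le\sqrt2S_\mu/n$. So the integral is $O(S_\mu)$. ∎

**Theorem 4.4.** *For every $\lambda>0$, Algorithm 1 returns a pair with duality gap at most $\epsilon$ after*
$$O\Big(s\log\Big(1+\frac{n^2}{s\epsilon}\Big)\Big)$$
*iterations. Throughout, $|\mathcal A|=O(\min\{s,n^2/\epsilon\})$, and $\tilde w$ and $\hat w$ have $O(s)$ nonzeros.*

*Proof.* By Lemma 4.1, $\mu$ is halved only while $\mu S_\mu=\Omega(\epsilon)$. Every value used is therefore $\Omega(\max\{\epsilon/s,\epsilon^2/n^2\})$, and $S_\mu=O(\min\{s,n^2/\epsilon\})$.

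Removals never outnumber additions. By Lemmas 4.2 and 4.3, the number of iterations is $O(\sum_\mu S_\mu)$, summed over the values used. If $\epsilon\ge n^2/s$, the geometric sum of $n/\sqrt\mu$ is $O(n^2/\epsilon)$, as required. Otherwise, the values $\mu\ge\theta^2$ contribute $O(s)$ in total. There are $O(\log(1+n^2/(s\epsilon)))$ smaller values, and each contributes $2s$.

When Step 3 is reached, each active negative has $\alpha_i(1+\sigma_i)>1/20$. Either $\alpha_i>1/2$ or $\alpha_i\sigma_i\le2\tau_i$, so $\alpha_i+2\tau_i>1/20$. Summing gives $|\mathcal A|=O(S_\mu)$. The last claim follows from $|H|\le144s$. ∎

Letting $\epsilon\to0$ and using compactness, $G$ has an exact minimizer with $O(s)$ nonzeros.

### 4.3 A Sampled Method

To use fewer iterations, we follow the minimizer of (2) on the full data as its parameters change, and we estimate each point of this path from a sample.

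From now on $\chi$ is the entropy, $\nu=0$ and $\theta=\lambda/2$. Let $\operatorname{sig}(\rho)=1/(1+e^{-\rho})$ and $\psi(\rho)=\chi(\operatorname{sig}\rho)$. With $\rho_k=\ell_k/(\mu\sigma_k)$, the maximizers in (2) are explicit:
$$u_k=\min I_k+|I_k|\operatorname{sig}(\rho_k),\qquad \tau_k=|I_k|\,\sigma_k\psi(\rho_k).$$
We use the elementary facts
$$\operatorname{sig}'(\rho)=\Theta(e^{-|\rho|}),\qquad \psi(\rho)=\Theta\big((1+|\rho|)e^{-|\rho|}\big),\qquad \psi'(\rho)=-\rho\operatorname{sig}'(\rho).\tag{5}$$

Choose a large absolute constant $C_1$, and then a large absolute constant $C_0$. Set
$$\Gamma=100ND(\lambda+1/\lambda)(1+1/\epsilon),\quad p=C_0\ln\Gamma,\quad \xi=\frac1{C_1p^4\sqrt s},\quad M=C_1sp^6 .$$
Let $\bar\rho_i$ be $\rho_i$ clipped to $[-p,p]$. The *score* of a sample is
$$f_i=\sigma_i\psi(\bar\rho_i)+\operatorname{sig}(\bar\rho_i).$$

**Algorithm 2 (Sampled Active Set).** Set $\omega=e^{-p}$ and $\mu=\Gamma^2$. Minimize (2) with weight zero on all negatives. Repeat the following until $\mu=1/\Gamma$.

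1. Compute the scores of the negatives at the current $(w,P,\mu)$.
2. If $\omega<1$, set $\omega\leftarrow\min\{1,(1+\xi)\omega\}$. Otherwise set $\mu\leftarrow\max\{1/\Gamma,\mu/(1+\xi)\}$.
3. Form a new set $\mathcal A$ from all positives and, independently, each negative with probability $\pi_i=\min\{1,M\omega f_i+1/N\}$.
4. Minimize (2) with weight $\omega/\pi_i$ on the sampled negatives and weight zero on the other negatives.

Finally run Algorithm 1 on the samples in $\mathcal A$ alone, with accuracy $\epsilon/2$. Return its dual vector, together with the last $w$ of Step 4.

### 4.4 Convergence Analysis of the Sampled Method

**Lemma 4.5.** *At a minimizer of (2) with $\mu\ge1/\Gamma$, every $\sigma_k\le\Gamma^3$. If all $\omega_i\le1$, then $\sum_i\tau_i=O(sp)$. If also $\mu=\Gamma^2$, then $\rho_i\le1$ for every negative.*

*Proof.* Theorem 3.1(b,d) gives $|\ell_k|/\mu\le11n/\mu+D+1\le\Gamma^2$. Let $k$ be a feature or a positive sample. If $|\rho_k|>1$, then $\sigma_k\le|\ell_k|/\mu$. Otherwise $\psi(\rho_k)\ge1/2$, and $\tau_k\le1$ gives $\sigma_k\le2/|I_k|$. In both cases $\sigma_k\le\Gamma^2$. For a negative $i$ and a positive $i'$ we have $a_i=-a_{i'}+(0,x_{i'}-x_i)$, so $\sigma_i\le(1+2D)\Gamma^2\le\Gamma^3$.

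If $\omega_i\le1$, then $c_i\le\alpha_i\ln(e/\alpha_i)\le\alpha_i\ln N+1/N$. The second claim follows from Theorem 3.1(c) and $n/\lambda\le s$.

For the last claim, let $m$ be the least singular value of $P$. The condition $E=0$ reads $(P^TP)^{-1}=\sum_k(c_k/\sigma_k)a_ka_k^T$. Since $\sigma_k\ge m\|a_k\|$, taking norms gives $1/m\le\sum_kc_k\|a_k\|\le N+2\lambda D$. A negative has $\ell_i\le1+w_0+\|w_{-0}\|\le8n$. Hence $\rho_i\le8n(N+2\lambda D)/\Gamma^2\le1$. ∎

Whenever all $\omega_i\le N$ and all $\sigma_k\le\Gamma^3$, (5) and the choice of $p$ give
$$\sum_{k:\,|\rho_k|>p}\tau_k\rho_k^2\le1/4 .\tag{6}$$

The next lemma shows that a point with small residuals has nearly the same scores as the minimizer.

**Lemma 4.6.** *There is an absolute constant $c\in(0,1/4)$ with the following property. Suppose that all $\omega_i\le N$, and that at $(w,P)$ all $\sigma_k\le\Gamma^3$ and $\|\zeta\|+\|E\|_F\le c/p^2$. Then each score at a minimizer of (2) is within an absolute constant factor of the same score at $(w,P)$.*

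*Proof.* Write another point as $w'=w+\mu P^Tx$, $P'=QP$ with $Q\succ0$. Then
$$\sigma_k'=\sigma_k\|Qq_k\|,\qquad \rho_k'=\frac{\rho_k-\langle q_k,x\rangle}{\|Qq_k\|}.\tag{7}$$
Consider the convex region $\max\{\|x\|,\,p\|Q-I\|_F\}\le1$. In it, $|\sigma_k'/\sigma_k-1|\le1/p$. Also $|\rho_k'-\rho_k|\le4$ when $|\rho_k|\le p$, and the clipped values differ by at most $4$ in all cases. By (5), scores in the region agree up to a constant factor. By convexity, it suffices to show that $\mathcal F(w',P')>\mathcal F(w,P)$ on the boundary of the region.

Let $L(\rho)=\ln(1+e^\rho)=\rho\operatorname{sig}(\rho)+\psi(\rho)$. The $k$-th maximum in (2) equals $(\min I_k)\ell_k/\mu+|I_k|\sigma_kL(\rho_k)$. Its change is therefore $u_k(\ell_k'-\ell_k)/\mu+c_k(\sigma_k'-\sigma_k)+b_k$, where
$$b_k=|I_k|\sigma_k'\big[L(\rho_k')-L(\rho_k)-\operatorname{sig}(\rho_k)(\rho_k'-\rho_k)\big]\ge0 .$$
Now use the convexity of $r$, the inequality $\|Qq_k\|\ge q_k^TQq_k$, and $y-\ln(1+y)\ge y^2/4$ for $|y|\le1/2$. They give
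$$\mathcal F(w',P')-\mathcal F(w,P)\ge\langle\zeta,x\rangle+\operatorname{tr}(E(Q-I))+\tfrac14\|Q-I\|_F^2+\sum_kb_k .\tag{8}$$

For $|\rho_k|\le p$, (5) gives $\tau_k(\rho_k'-\rho_k)^2=O(pb_k)$, and (7) gives
$$|\langle q_k,x\rangle|\le2|\rho_k'-\rho_k|+p\|(Q-I)q_k\| .$$
By (6) and $\|E\|_F\le1/4$, the sum of $\tau_kq_kq_k^T$ over these $k$ lies between $I/2$ and $2I$. Hence
$$\|x\|^2\le2\sum_{|\rho_k|\le p}\tau_k\langle q_k,x\rangle^2=O\Big(p\sum_kb_k+p^2\|Q-I\|_F^2\Big).$$
On the boundary of the region, the last two terms of (8) therefore sum to $\Omega(1/p^2)$. The first two sum to at least $-c/p^2$. A small enough $c$ makes (8) positive. ∎

**Theorem 4.7.** *For every $\lambda>0$, Algorithm 2 makes*
$$O\big(\sqrt s\,\log^5\Gamma\big)$$
*iterations, each with one pass over the data. With probability at least $1-1/\Gamma$, every active set has size $O(s^2\log^7\Gamma)$, the output has duality gap at most $\epsilon$, and the returned dual vector has $O(\min\{s,n^2/\epsilon\})$ nonzeros.*

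*Proof.* The schedule has $T=O(p/\xi)=O(\sqrt s\,p^5)$ steps. Let $\Theta_t$ be the iterate $(w,P)$ after step $t$. Let $\Theta_t^*$ be a fixed minimizer of (2) for the parameters of step $t$, with weight $\omega$ on *every* negative. The points $\Theta_t^*$ are not random, and Lemma 4.5 applies to them.

*The exact path moves slowly.* We bound the residuals of $\Theta_{t-1}^*$ in the full problem of step $t$.

Suppose first that $\omega$ is multiplied by $1+\xi'$ with $\xi'\le\xi$. The residuals are $-\xi'\sum\alpha_i\sigma_iq_i$ and $\xi'\sum\tau_iq_iq_i^T$, summed over negatives. Here $\rho_i\le1$, so $\alpha_i\sigma_i=O(\tau_i)$ by (5). By (4), both residuals have norm $O(\xi\sqrt{sp})$.

Suppose instead that $\mu$ is divided by $1+\xi'$. Then each $\rho_k$ is multiplied by $1+\xi'$. By (5), both $\sigma_ku_k$ and $\tau_k$ change by $O(\xi|\rho_k|\tau_k)$. By (4), the squared norms of the residuals are $O(\xi^2\sum_k\tau_k\rho_k^2)$. Samples and heavy features contribute $O(sp^3)$ to this sum, by Lemma 4.5, (6) and $|H|\le144s$. For a light feature, $z_j=\lambda\tanh(\rho_j/2)$ gives $|\rho_j|\le3|z_j|/\lambda$. All light features together thus contribute at most $9\|z\|^2/\lambda^2=O(s)$.

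In both cases the residuals are $O(\xi\sqrt{sp^3})$, so Lemma 4.6 applies when $C_1$ is large. The change of $\mu$ itself moves each $\bar\rho_i$ by at most $\xi p\le1$. Hence the scores at $\Theta_{t-1}^*$ and $\Theta_t^*$ agree up to an absolute constant factor.

*The iterates stay near the path.* We show by induction that $\Theta_t^*$ satisfies the hypothesis of Lemma 4.6 for the sampled problem of step $t$. Its weights are at most $N$, since $\pi_i\ge1/N$. For $t=0$, deleting the negatives leaves residuals of total norm at most $2Ne^{-p}\Gamma^3\le c/p^2$.

Assume the claim for $t-1$, and condition on the past. The scores used in step $t$ are then within an absolute constant factor of those at $\Theta_t^*$. This factor does not accumulate, since it comes from one comparison with $\Theta_{t-1}^*$ and one step of the exact path.

Evaluate all quantities at $\Theta_t^*$ with its full weights, and put $\eta_i=\mathbf 1[i\in\mathcal A]/\pi_i-1$. The residuals in the sampled problem are
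$$\zeta=-\sum_{i:\,\pi_i<1}\eta_i\alpha_i\sigma_iq_i,\qquad E=\sum_{i:\,\pi_i<1}\eta_i\tau_iq_iq_i^T .$$
Every index in these sums has $\rho_i\le1$. When $\mu=\Gamma^2$, this is Lemma 4.5. Otherwise $\omega=1$, and $\pi_i<1$ forces $\operatorname{sig}(\bar\rho_i)=O(1/M)$. Thus $\alpha_i\sigma_i=O(\tau_i)$.

Since $\tau_i\le\omega f_i$, we also have $\tau_i/\pi_i=O(1/M)$. Each residual is therefore a sum of independent mean-zero terms of norm at most $b=O(1/M)$. Their second moments sum to $v=O(\sum_i\tau_i/M)=O(sp/M)$. For such a sum $Z$ in a Hilbert space, Bernstein's inequality [22] states that
$$\Pr[\|Z\|\ge a]\le2\exp\Big(-\frac{a^2}{2v+2ab/3}\Big).$$
With $a=c/(2p^2)$ and $C_1$ large, the claim for $t$ fails with probability at most $4e^{-p}$.

The sum of $\omega f_i$ over the negatives is at most $\sum_i\tau_i+\|\alpha\|_1+1=O(sp)$. By a Chernoff bound, $|\mathcal A|=O(Msp)=O(s^2p^7)$ except with probability $e^{-p}$. Since $s\le\Gamma^2$, the total failure probability $5Te^{-p}$ is at most $1/\Gamma$ when $C_0$ is large.

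*The last iterate is accurate.* Now evaluate at $\Theta_T$ in the sampled problem, where $\omega=1$ and $\mu=1/\Gamma$. Its scores are within a constant factor of those used for the last sample. If $\pi_i<1$, then $\operatorname{sig}(\bar\rho_i)=O(\pi_i/M)<\pi_i/2$. This gives $\ell_i<0$ and $\alpha_i\le\operatorname{sig}(\rho_i)/\pi_i\le1$. Every other sample has weight exactly $1$.

So $\alpha$ is feasible, and $(\ell_i)_+=\max_{u\in I_i}u\ell_i$ for every $i$. Since $\mu(D+1)\le1$, Theorem 3.1(d) gives $w=\sum_ku_ka_k$. By (1) and Theorem 3.1(a),
$$F(w)+G(\alpha)\le\sum_k\max_{u\in I_k}(u-u_k)\ell_k\le\mu(D+1)\le\epsilon/2 .$$
The vector $\alpha$ is supported on $\mathcal A$. By Theorem 4.4, the final call returns $\alpha'$ of the stated sparsity with $G(\alpha')\le G(\alpha)+\epsilon/2$. That call reads only $\mathcal A$. ∎

## 5 LOWER BOUNDS

A *greedy method with batch size $\kappa$* knows the positives and sees negatives only through searches. A search names a vector $w$ and may exclude samples returned earlier. It returns $\kappa$ non-excluded negatives with the largest $\ell_i(w)$, with ties broken adversarially. The method may randomize and compute freely. Its output is supported on the positives and the returned samples. Both PPDSparse and Algorithm 1 are of this form.

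**Theorem 5.1.** *Let $\lambda\le1$, $s\ge4$ and $\epsilon\le n/4$.*

(a) *On some instance, every feasible $\alpha$ with $G(\alpha)\le G^*+\epsilon$ is nonzero on at least $\frac1{20}\min\{s,n^2/\epsilon\}$ negatives.*

(b) *A greedy method with $\kappa=1$ that finds such an $\alpha$ with probability at least $1/2$ on every instance needs $\Omega(s\log(1+n^2/(s\epsilon)))$ searches. If $n^2/(s\epsilon)$ exceeds an absolute constant, this holds for every $\kappa$.*

*Proof.* Let $D=\lfloor s-n\rfloor$, so that $D\ge n$ and $D+1\ge s/2$. Every positive is $(\lambda/n)\mathbf 1$, which satisfies both norm bounds.

Suppose that $v\ge0$, that $\eta+\lambda\|v\|_1/n\le2$, and that $\langle x_i,v\rangle\le-\eta$ for each negative in the support of $\alpha$. Evaluate (1) at $w=(\eta-1,v)$. The loss of the positives cancels the $\ell_1$ penalty, and we get
$$-G(\alpha)\le2n+\tfrac12-(n+1)\eta+\tfrac12(\eta^2+\|v\|^2).\tag{9}$$

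(a) Let the negatives be $-e_1,\dots,-e_D$. Giving mass $1$ to each positive and $(n+1)/(D+1)$ to each negative shows that
$$-G^*\ge2n+\frac12-\frac{(n+1)^2}{2(D+1)}\ge\frac{3n}2 .$$
Suppose $\alpha$ uses $t$ negatives. Then $n+t\ge-G(\alpha)\ge5n/4$, so $t\ge n/4$. Enlarge their index set to a set $J$ of size $t'=\max\{t,n\}$. Take $\eta=(n+1)/(t'+1)$ and $v=\eta\mathbf 1_J$. These are admissible in (9), because $(n+1)(n+t')\le2n(t'+1)$. We obtain
$$\frac1{5t}\le\frac1{t'+1}\le\frac1{D+1}+\frac{2\epsilon}{(n+1)^2}\le\frac2s+\frac{2\epsilon}{n^2}.$$

(b) Let $L$ be the largest integer with $256^{-L}n^2/(24s)>\epsilon$. If $L<2$, part (a) gives the claim for $\kappa=1$. Assume $L\ge2$, and put $d=D-1\ge s/6$.

Define points of $\mathbb R^d$ by $m^0=2\cdot\mathbf 1$ and $m^l=m^{l-1}+4^{1-l}b^l$, where the $b^l$ are independent uniform sign vectors. For $0\le l\le L$, the negatives of *level $l$* are
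$$\tfrac15\,4^{-l}\big(\pm(e_j-m_j^le_D)-o_le_D\big),\qquad j\in[d],$$
with $o_l=2\cdot4^{-l}$ for $l<L$ and $o_L=0$. Each has $\ell_1$ norm at most $1$. Repeat each $n+\kappa dL$ times, so that each of the first $dL$ searches can be answered with copies of a single maximizing row.

*A successful output uses level $L$.* Put mass $1$ on each positive, and split mass $n+1$ equally between the copies of two opposite level-$L$ rows. This shows $-G^*\ge2n+\frac12$.

Suppose $\alpha$ avoids level $L$. Put $\gamma=16^{-L}$, $t=n\gamma/(12D)$, $v=t(m^L,1)$ and $\eta=t\gamma$. Since $\|m^L-m^l\|_\infty\le\frac43 4^{-l}$, each row of level $l<L$ has $\langle x_i,v\rangle\le-\frac2{15}16^{-l}t\le-\eta$. The entries of $m^L$ lie in $[2/3,10/3]$, so (9) applies and $\eta^2+\|v\|^2\le12Dt^2$. It gives $G(\alpha)-G^*\ge n^2\gamma^2/(24D)>\epsilon$.

*Level $L$ is slow to reach.* Consider a search with $w_{-0}=(y,w_D)$. If $w_D\le0$, level $0$ contains a maximizer. Otherwise scale so that $w_D=1$.

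Reveal the unknown signs of the first incomplete level $l$, in decreasing order of $|y_j-m_j^{l-1}|$. Continue to the next level if this one is completed. Stop at the first new sign with
$$|y_j-m_j^l|=|y_j-m_j^{l-1}|+4^{1-l}.$$
Each new sign causes a stop with conditional probability at least $1/2$.

Suppose the stop occurs at a level $l<L$. By the ordering, the maximum over level $l$ is attained by a revealed row. Put $h=\|y-m^l\|_\infty\ge4^{1-l}$. The largest inner product at level $l$ is at least $4^{-l}h/10$, and those at deeper levels are at most $4^{-l}h/15$. So the search can be answered with a revealed row.

Thus level $L$ is returned only after all $d(L-1)$ signs of the lower levels are revealed. A search reveals at most two of these in expectation. By Markov's inequality, success probability $1/2$ requires at least $d(L-1)/4$ searches. ∎

## 6 PRACTICAL ISSUES

### 6.1 Cost over All Classes

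Let $k_p$ be the average number of labels per sample, and take $R=\sqrt{\bar d}$. The values of $s$ over all classes sum to at most $Nk_p(1+\sqrt{\bar d}/\lambda)$, whatever the distribution of class sizes. The whole one-versus-all problem therefore has an exact solution with $O(k_p(1+\sqrt{\bar d}/\lambda))$ nonzero dual variables per sample on average. This number does not depend on the number of classes.

If each feature occurs in at most $\bar n$ samples, a search of Algorithm 1 costs $O(s\bar n)$. It scans the heavy columns, and all untouched negatives have the same value of $\ell_i(\tilde w)$. A pass of Algorithm 2 costs $O(N\bar d^2)$, given $P^TP$.

### 6.2 Limitations

Our theorems count iterations and active samples, and we report no experiments. The subproblem (2) is convex but has a matrix variable, so it costs more than the subproblem of [1]. The constants are large. Algorithm 2 keeps $\tilde O(s^2)$ samples before its final compression, and at low accuracy the accelerated methods of Section 1 may use fewer passes. We have not shown that $\sqrt s$ passes are necessary.
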